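\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CR}{\textup{\textbf{R}}}
\newcommand{\CA}{\textup{\textbf{A}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{\sffamily Random Bregman projections onto infinitely many marginal constraints: a threshold for convergence}
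\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite dimension, under an interior point condition, random Bregman projections onto affine sets converge to the projection onto their intersection, whatever the sampling law. We study Kullback--Leibler projections onto marginal constraints on standard Borel spaces, assuming only that some feasible measure has finite relative entropy, and show that here the sampling law is decisive. For both the random and the adaptive random control we attach to the law an explicit sequence $(N_n)$. If $\sum_n N_n^{-1/2}=\infty$, the method converges almost surely to the projection on every instance. If $\sum_n(\log(2N_n)/N_n)^{1/2}<\infty$, there are instances on a countable set where, with probability arbitrarily close to one, the iterates become feasible in the limit but stay away from the projection. The second case includes geometric, Poisson and power laws, and every law with a nonatomic part. Laws in the logarithmic gap between the two conditions remain undecided. Finally, for the random control, capping the multipliers at any constant greater than one restores convergence for every law.
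\end{abstract}

\section{Introduction}

The method of Bregman projections \cite{Bre} looks for a common point of a family of convex sets by projecting onto one set at a time. Kostic and Salzo \cite{KS} analyzed it for a possibly uncountable family that is accessed by sampling. For affine sets in a Euclidean space, under an interior point condition, they proved that the iterates converge almost surely to the Bregman projection of the starting point onto the intersection. In their theory the sampling weights affect the rate, but not the limit.

The best known instance of the method is iterative proportional fitting, or Sinkhorn's algorithm. The distance is then the Kullback--Leibler divergence $\KL$, and each set prescribes a marginal. The natural setting is a space of measures, and we ask whether the convergence theorem survives there.

\begin{problem}\label{P}
Let $X,Y,I$ be standard Borel spaces, let $\mu$ be a probability measure on $I$, and let $(i,x)\mapsto T_i(x)\in Y$ be measurable. For a measure $R$ on $X$, let $R^i$ be its image under $T_i$. Let $P,Q_0$ be probability measures on $X$ with $D_0:=\KL(P,Q_0)<\infty$, and set
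\[
C_i=\{R\ll Q_0 \mid R^i=P^i\},\qquad C=\{R\mid R\in C_i\text{ for $\mu$-a.e. }i\}.
\]
Find the minimizer $P_\star$ of $\KL(\cdot,Q_0)$ over $C$.
\end{problem}

The measure $P$ serves only to specify the marginals and to witness feasibility. The projection onto $C_i$ is explicit.

\begin{algorithm}[The Bregman projection method]\label{algo}
For $k=0,1,\dots$, choose $\xi_k\in I$ and set
\[
Q_{k+1}=e^{h_k}Q_k,\qquad h_k=\log\frac{dP^{\xi_k}}{dQ_k^{\xi_k}}\circ T_{\xi_k}\in[-\infty,\infty).
\]
\end{algorithm}

The Bregman distance from $Q_k$ to $C_i$ is $d_k(i)=\KL(P^i,Q_k^i)$, and we put $\bar d_k=\int d_k\,d\mu$. We consider the two stochastic set control schemes of \cite{KS}.
\begin{itemize}
\item[\CR] (Random.) The $\xi_k$ are independent with law $\mu$.
\item[\CA] (Adaptive random.) Given the past, $\xi_k$ has law $(d_k/\bar d_k)\,\mu$, or $\mu$ if $\bar d_k=0$.
\end{itemize}

\subsection{Contribution}

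We call $\mu$ \emph{reliable} for a control if $\KL(P_\star,Q_k)\to0$ almost surely on every instance of Problem~\ref{P} with sampling law $\mu$. Label the atoms of $\mu$ by $1,2,\dots$ so that their masses satisfy $\mu_1\ge\mu_2\ge\cdots$. For $n\ge1$, let $m(n)$ be the least $m$ with $\mu_1+\dots+\mu_m\ge1-2^{-n}$, and define
\begin{equation}\label{eq:N}
N_n=\frac1{\mu_{m(n)}}\quad\text{for }\CR,\qquad\quad
N_n=\Big(\sum_{i\le m(n)}\frac1{\mu_i}\Big)^{1/2}\quad\text{for }\CA.
\end{equation}
If there is no such $m$, we set $N_n=\infty$, and the corresponding terms of the series below are zero. The sequence $(N_n)$ is nondecreasing. Our results are the following.
\begin{itemize}
\item If $\sum_nN_n^{-1/2}=\infty$, then $\mu$ is reliable. This covers all finitely supported laws, and some laws with infinitely many atoms. See Theorem~\ref{thm:conv}.
\item If $\sum_n(\log(2N_n)/N_n)^{1/2}<\infty$, then $\mu$ is not reliable. The failure occurs in total variation, on a countable set, with $dP/dQ_0$ bounded above and below. See Theorem~\ref{thm:fail}.
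\item Under \CR, if the multipliers $e^{h_k}$ are capped at a constant $M>1$, then $\KL(P_\star,Q_k)\to0$ almost surely for every law and every instance. See Theorem~\ref{thm:cap}.
\end{itemize}

Thus the finite-dimensional theorem fails for the usual ways of sampling infinitely many constraints. The failure cannot be seen from the residuals, since $\bar d_k\to0$ in all cases. The transition takes place at weights that decay like a tower of exponentials. If $\mu_{m+1}=\exp(-\mu_m^{-\gamma})$ for large $m$ and $\mu$ is purely atomic, then $\mu$ is reliable for \CR\ exactly when $\gamma\ge1/2$, and for \CA\ exactly when $\gamma\ge1/4$ (Corollary~\ref{cor:thr}). So adaptivity, which improves the rate bound in \cite{KS}, here enlarges the class of reliable laws.

\subsection{Related works}

Csisz\'ar \cite{Csi} proved the existence of $P_\star$ and the convergence of cyclic fitting on finite sets. On general spaces, convergence for two marginals was obtained under additional assumptions by R\"uschendorf \cite{Rus} and by Nutz and Wiesel \cite{NW}. For finitely many marginals and a bounded cost it is due to Di Marino and Gerolin \cite{DG}, and Carlier \cite{Car} gave a linear rate. Several push-forward constraints are treated, again under additional conditions, in the recent work \cite{JBW}. These papers concern finitely many constraints.

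Sampling from infinite families was studied in \cite{HLS} for orthogonal projections and more general maps, and in \cite{KS} for Bregman projections in finite dimension. The adaptive control originates in \cite{GMMN}. In Hilbert space, orthogonal projections can diverge when their order is chosen adversarially \cite{KP}. In our counterexample the order is random and its law is given in advance.

Both convergence proofs use an idea of Jones \cite{Jon}: at well-chosen times, one tests the current residual against the sum of the past increments. In Theorem~\ref{thm:conv} the difficulty is that the increments are unbounded. In Theorem~\ref{thm:cap} it is that a constraint may never be drawn twice. There we combine an exponential supermartingale with the entropy inequality, as in PAC-Bayesian analysis \cite{SLC}.

\subsection{Outline of the paper}

Section~\ref{sec:pre} collects basic facts. Sections~\ref{sec:conv} and~\ref{sec:fail} prove the two sides of the threshold, and Section~\ref{sec:cap} treats capped multipliers. Section~\ref{sec:app} gives two applications.

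\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic background}

We write $R(u)=\int u\,dR$, and $\norm{\cdot}$ is the total variation ($L^1$) norm. Let $\psi(p,q)=p\log(p/q)-p+q$. For finite measures $R,Q$ with densities $r,q$ with respect to a common measure, set
\[
\KL(R,Q)=\int\psi(r,q),\qquad H^2(R,Q)=\int(\sqrt r-\sqrt q)^2 .
\]
Both quantities decrease under push-forward, and $H^2(R,Q)\le\min\{\KL(R,Q),\norm{R-Q}\}$. Since the spaces are standard Borel, densities can be chosen finite and jointly measurable in all parameters, and we do so.

\begin{fact}\label{fact}
Let $R,Q$ be finite measures, let $H=H(R,Q)$, and let $u$ be bounded and measurable.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{f1} $\abs{Q(u)-R(u)}\le2H\,R(u^2)^{1/2}+H^2\sup\abs u$.
\item\label{f2} If $u\ge0$, then $Q(u)\le2R(u)+2H^2\sup u$.
\item\label{f3} $R(u)\le\KL(R,Q)+Q(e^u)$.
\item\label{f4} If $p,q>0$ and $h=\log(p/q)$, then $\psi(p,q)\ge\frac p3\min\{h^2,\abs h\}$ and $\psi(p,q)\ge p(h-1)_+$.
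\end{enumerate}
\end{fact}

Indeed, with $\Delta=\sqrt q-\sqrt r$ we have $q-r=2\sqrt r\Delta+\Delta^2$ and $q\le2r+2\Delta^2$. Item \ref{f3} follows from Young's inequality, and \ref{f4} from $\psi(p,q)=p(e^{-h}-1+h)$.

\subsection{The projection onto the intersection}

The set $C$ is convex and closed in $L^1(Q_0)$, so $P_\star$ exists and is unique \cite[Theorem~2.1]{Csi}. It has a countable dense subset. Hence, as in \cite{HLS,KS}, after removing a $\mu$-null set from $I$ we may assume that $C=\bigcap_iC_i$. Put $D_C(Q)=\inf_{R\in C}\KL(R,Q)$.

Let $h$ be a function of $T_i$ with $P(\abs h)<\infty$, and suppose that $Q$ and $Q'=e^hQ$ are finite measures. Then
\begin{equation}\label{eq:pyth}
(\forall R\in C)\qquad \KL(R,Q)=\KL(R,Q')+P(h)-Q'(X)+Q(X).
\end{equation}
The last three terms do not depend on $R$. Therefore, along Algorithm~\ref{algo},
\[
D_C(Q_k)=\KL(P_\star,Q_k)=D_C(Q_{k+1})+g_k,\qquad g_k:=d_k(\xi_k)=P(h_k).
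\]
Moreover, $\sum_kg_k\le D_0$ and $d_k(i)\le\KL(P,Q_k)\le D_0$.

Let $e_k$ be the conditional expectation of $g_k$ given the past. Under \CR\ we have $e_k=\bar d_k$. Under \CA, with the convention $0/0=0$,
\begin{equation}\label{eq:eA}
e_k=\norm{d_k}_{L^2(\mu)}^2/\bar d_k\ \ge\ \norm{d_k}_{L^2(\mu)}\ \ge\ \bar d_k .
\end{equation}
In both cases
\begin{equation}\label{eq:sum}
\EE\sum_ke_k\le D_0,\qquad\text{and hence}\quad \bar d_k\to0\ \text{ a.s.}
\end{equation}

\begin{lemma}\label{lm:close}
Let $Q\ll Q_0$ and $R_1,R_2,\dots$ be finite measures with $\int H^2(P^i,R_l^i)\,\mu(di)\to0$. Then $D_C(Q)\le\liminf_l\KL(R_l,Q)$.
\end{lemma}

\begin{proof}
We may assume that the lower limit is finite. Passing to a subsequence, we may also assume that it is a limit of finite terms, and that $H(P^i,R_l^i)\to0$ for $\mu$-a.e.\ $i$. The densities $dR_l/dQ$ are uniformly integrable, so a further subsequence converges weakly in $L^1(Q)$ to the density of a measure $R$. Weak convergence gives $R^i=P^i$ for a.e.\ $i$, that is, $R\in C$. The claim follows from the weak lower semicontinuity of $\KL(\cdot,Q)$.
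\end{proof}

\section{Convergence of the method}\label{sec:conv}

We first give a criterion for an arbitrary control sequence. Define
\[
U_k=\{\xi_0,\dots,\xi_{k-1}\},\qquad \sigma_k=\sum_{i\in U_k}d_k(i),\qquad E_k=\sum_{j<k}g_j\sqrt{\frac{j+1}k}.
\]
Since $\sum_jg_j<\infty$ and $\sum_{k>j}k^{-3/2}\le3(j+1)^{-1/2}$, we have
\begin{equation}\label{eq:E}
E_k\to0\qquad\text{and}\qquad\sum_{k\ge1}E_k/k<\infty .
\end{equation}

\begin{lemma}\label{lm:path}
Suppose that, along a subsequence of times $k$, there are $\alpha_k\in[k^{-1/2},1]$ such that
\[
\bar d_k\to0\qquad\text{and}\qquad E_k/\alpha_k+k\alpha_k\sigma_k\to0 .
\]
Then the whole sequence $\KL(P_\star,Q_k)$ tends to zero.
\end{lemma}

\begin{proof}
Fix $n$, put $\varepsilon_n=\sum_{j\ge n}g_j$, and let $k>n$ run through the subsequence. In this proof, all further sums over $j$ range over $n\le j<k$. Set
\[
a_j=\min\Big\{1,\alpha_k\sqrt{k/(j+1)}\Big\},\qquad S=\sum_ja_j,\qquad\eta=\sum_jg_j/a_j .
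\]
Then $\alpha_k(k-n)\le S\le2k\alpha_k$ and $\eta\le\varepsilon_n+E_k/\alpha_k$. Thus
\begin{equation}\label{eq:lim}
S\to\infty,\qquad\sigma_kS\to0,\qquad\limsup\eta\le\varepsilon_n .
\end{equation}

\emph{Step 1: small increments.} Let $u_j=h_j\one_{\{\abs{h_j}\le a_j\}}$. By Fact~\ref{fact}\ref{f4},
\begin{equation}\label{eq:split}
P(u_j^2)\le3g_j,\qquad P(\abs{h_j-u_j})\le3g_j/a_j .
\end{equation}
As $P(h_j)=g_j$, it follows that $P(u_j)\le4g_j/a_j$. The function $u_j$ depends only on $T_{\xi_j}$, and $H^2(P^{\xi_j},Q_k^{\xi_j})\le\sigma_k$. So Fact~\ref{fact}\ref{f1} gives
\begin{equation}\label{eq:small}
Q_k(u_j)\le4g_j/a_j+2\sqrt{3\sigma_kg_j}+\sigma_ka_j\le7g_j/a_j+2\sigma_ka_j .
\end{equation}

\emph{Step 2: large positive increments.} We group these by constraint. For $i\in U_k$ let
\[
v_i=\sum_{j:\,\xi_j=i}h_j\one_{\{h_j>a_j\}},\qquad\text{and put}\quad V=\sum_{i\in U_k}\min\{v_i,S\}.
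\]
Each $v_i$ is a nonnegative function of $T_i$. Fact~\ref{fact}\ref{f2} and \eqref{eq:split} yield
\begin{equation}\label{eq:large}
Q_k(V)\le6\eta+2\sigma_kS .
\end{equation}

\emph{Step 3: conclusion.} Let $G=\{v_i\le S\text{ for all }i\in U_k\}$ and $\Psi=V+\sum_ju_j$. On $G$ we have $\sum_jh_j\le\Psi$. Off $G$ we have $V\ge S$, and hence $\Psi\ge0$. In particular $Q_k(X\setminus G)\le Q_k(V)/S\to0$, by \eqref{eq:lim} and \eqref{eq:large}. For $R_k=\one_GQ_k$ we obtain
\[
\KL(R_k,Q_n)=R_k\Big(\sum_jh_j\Big)+Q_k(X\setminus G)\le Q_k(\Psi)+o(1)\le13\eta+4\sigma_kS+o(1),
\]
where we used \eqref{eq:small} and \eqref{eq:large}. Also, $\int H^2(P^i,R_k^i)\,d\mu\le2\bar d_k+2Q_k(X\setminus G)\to0$. Lemma~\ref{lm:close} now gives $D_C(Q_n)\le13\varepsilon_n$, which tends to zero as $n\to\infty$.
\end{proof}

\begin{theorem}[Reliable laws]\label{thm:conv}
Consider the control \CR\ or \CA, and suppose that $\sum_nN_n^{-1/2}=\infty$. Then, on every instance of Problem~\ref{P}, $\KL(P_\star,Q_k)\to0$ almost surely. In particular $\norm{Q_k-P_\star}\to0$ almost surely.
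\end{theorem}

\begin{proof}
All $N_n$ are finite, so $\mu$ is purely atomic. Let $\mathcal L=\{l\ge1\mid N_{7l}\le2^l\}$. By monotonicity $\sum_lN_{7l}^{-1/2}=\infty$, and the terms with $l\notin\mathcal L$ have a finite sum. Hence
\begin{equation}\label{eq:L}
\sum_{l\in\mathcal L}N_{7l}^{-1/2}=\infty .
\end{equation}
Let $I_l=\{1,\dots,m(7l)\}$, and let $j_l\le\infty$ be the first $j$ with $\xi_j\notin I_l$. Every atom belongs to $I_l$ for large $l$, so $j_l\to\infty$ almost surely. For $l\in\mathcal L$ consider the event
\[
B_l=\{j_l<2^{l+1},\ \sigma_{j_l}\ge4^{-l}\}.
\]
All atoms in $I_l$ have mass at least $N_{7l}^{-2}\ge4^{-l}$. So at a time $j\le j_l$ with $\sigma_j\ge4^{-l}$ we have $\bar d_j\ge16^{-l}$. At such a time the conditional probability of $\xi_j\notin I_l$ is at most $2^{-7l}$ under \CR, and at most $2^{-7l}16^lD_0$ under \CA. Therefore $\PP(B_l)\le2^{1-2l}\max\{1,D_0\}$, and almost surely only finitely many $B_l$ occur.

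Fix an outcome with this property for which also $j_l\to\infty$ and $\sum_ke_k<\infty$. There are two cases.

Suppose that $j_l<2^{l+1}$ for infinitely many $l\in\mathcal L$. For all large such $l$ we have $j_l\sigma_{j_l}\le2^{1-l}$. By \eqref{eq:E}, Lemma~\ref{lm:path} applies along $k=j_l$ with $\alpha_k=1$.

Otherwise, $U_k\subset I_l$ for all large $l\in\mathcal L$ and all $k\in[2^l,2^{l+1})$. For these $k$ we have $\sigma_k\le N_{7l}e_k$. This is immediate under \CR, and under \CA\ it follows from the Cauchy--Schwarz inequality and \eqref{eq:eA}. Take $\alpha_k=N_{7l}^{-1/2}\in[k^{-1/2},1]$. Then
\[
\frac{\alpha_k}k\Big(\frac{E_k}{\alpha_k}+k\alpha_k\sigma_k\Big)\le\frac{E_k}k+e_k .
\]
The right-hand side is summable, whereas the sum of $\alpha_k/k$ over these $k$ is infinite by \eqref{eq:L}. So the bracket tends to zero along a subsequence, and Lemma~\ref{lm:path} applies again. The last assertion follows from Pinsker's inequality.
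\end{proof}

\section{Failure of the method}\label{sec:fail}

In this section we fix one of the two controls and assume that
\begin{equation}\label{eq:F}
\sum_n\Big(\frac{\log(2N_n)}{N_n}\Big)^{1/2}<\infty .
\end{equation}
Then $\mu$ is not finitely supported. For $n\ge2$ put $w_n=2/N_{\lfloor n/2\rfloor}+2^{1-n/4}$. This sequence decreases to zero, and $\sqrt{w_n\log(1/w_n)}$ is summable over large $n$.

\subsection{Frequent and rare indices}

\begin{lemma}\label{lm:rare}
There are disjoint sets $J_0,J_1,J_2\subset I$ of positive measure with the following property. For every large $n$ there are finitely many disjoint sets $I_{n,b}\subset I\setminus(J_0\cup J_1\cup J_2)$ and numbers $s_{n,b}$ such that
\[
\mu(I_{n,b})\ge2^{-n/2},\qquad s_{n,b}\ge(w_n/4)^4,\qquad\sum_bs_{n,b}=1,
\]
and the function $s_n=\sum_bs_{n,b}\one_{I_{n,b}}$ has norm at most $w_n$, in $L^1(\mu)$ for \CR\ and in $L^2(\mu)$ for \CA.
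\end{lemma}

\begin{proof}
A single set with measure in $[2^{-n/2},2^{1-n/2}]$, taken with weight one, meets all the numerical requirements. If $\mu$ has a nonatomic part, we choose $J_0,J_1,J_2$ and such sets inside it.

Otherwise let $J_0,J_1,J_2$ be the first three atoms, and write $m=m(\lfloor n/2\rfloor)$ and $N=N_{\lfloor n/2\rfloor}$. For large $n$ we have $m\ge4$. The atoms $m,m+1,\dots$ have total mass greater than $2^{-n/2}$. So, if $\mu_m<2^{-n/2}$, some of them form a single set as above.

Suppose that $\mu_m\ge2^{-n/2}$. For \CR, take the single set $\{m\}$, whose measure is $1/N$. For \CA, take the sets $\{b\}$, $4\le b\le m$, with $s_{n,b}=1/(\mu_b\Sigma)$, where $\Sigma=\sum_{b=4}^m1/\mu_b$. For large $n$ we have $N^2/4\le\Sigma\le N^2$, and also $\Sigma\le\mu_m^{-2}\le2^n$. Hence $\norm{s_n}_{L^2(\mu)}=\Sigma^{-1/2}\le w_n$ and $s_{n,b}\ge\max\{N^{-2},2^{-n}\}\ge(w_n/4)^4$.
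\end{proof}

\subsection{The construction}

The instance is a chain of points $z_0,z_1,\dots$ with geometrically decreasing masses. At the start, the divergence from $P$ is concentrated at one of them. The frequent constraints push it down the chain, to points of ever smaller mass. It can escape from the tail in substantial amounts only through rare constraints, and \eqref{eq:F} makes the total leak small.

Fix $\varepsilon\in(0,1/10]$ and set
\[
L=12/\varepsilon,\qquad\delta=\varepsilon^2/16,\qquad\Gamma=36e^{L+2},\qquad c_0=10^{-4}\min_c\mu(J_c).
\]
Choose $K\ge1$ with $48L\le c_0K^2\varepsilon\delta$, and then a large integer $n_0$. All requirements on $n_0$ below depend only on $\mu$ and on these constants. Define
\[
\lambda_n=2^{-n},\qquad a_n=K\sqrt{w_n\log(1/w_n)}\ \ (n\ge n_0),\qquad\beta_n=1+\sum_{j\ge\max\{n,n_0\}}a_j .
\]
For large $n_0$ the sequence $(a_n)$ is nonincreasing, $a_n\ge w_n\ge2^{1-n/4}$, and $\beta_0\le1+\delta/L$.

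The set $X$ and the measure $P$ are given by the following table, in which $c\in\{1,2\}$ and $b$ is as in Lemma~\ref{lm:rare}. The subscript $n$ is called the level of a point.
\[
\begin{array}{c|cccc}
\text{point}&o&z_n\ (n\ge0)&x_n^c\ (n\ge1)&y_{n,b}^c\ (n\ge n_0)\\ \hline
P\text{-mass}&1&\lambda_n\beta_n&\lambda_n&\lambda_na_ns_{n,b}/2
\end{array}
\]
To obtain $Q_0$ from $P$, multiply the mass of $z_{n_0}$ by $\exp(-L/\lambda_{n_0})$ and add the removed mass to $o$. Then
\begin{equation}\label{eq:D0}
D_0=\KL(P,Q_0)\le\beta_{n_0}L\le L+\delta .
\end{equation}
The common total mass lies in $[5,6]$. The algorithm and both controls commute with a common rescaling of $P$ and $Q_0$, so we normalize only at the end.

The map $T_i$ sends a point to its block in a partition of $X$. The blocks are those listed below, together with one \emph{residual} block that contains all other points, including $o$.
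\begin{itemize}
\item For $i\in J_0$: the sets $A_n=\{z_n,x_{n+1}^1,x_{n+1}^2\}$, $n\ge0$.
\item For $i\in J_c$, $c\in\{1,2\}$: the sets $B_n^c$, $n\ge1$, consisting of $z_n$, $x_n^c$ and all the $y_{n,b}^c$.
\item For any other $i$: the singletons $\{y_{n,b}^c\}$ such that $i\in I_{n,b}$.
\end{itemize}
A step of the algorithm rescales each block to its $P$-mass.

Let $\ell_k=\log(dQ_k/dP)$. By induction, this is a bounded function for each $k$. For $n\ge n_0$ define
\[
\Phi_n(k)=\lambda_n\sum_{b,c}s_{n,b}\,\ell_k(y_{n,b}^c)-\sum_{j\ge n}\lambda_j\ell_k(z_j)+\sum_{j>n}\sum_c\lambda_j\ell_k(x_j^c)-2\lambda_n\ell_k(o).
\]

\begin{lemma}\label{lm:inv}
If $n_0$ is large, the following hold for every $k$ and every $n\ge n_0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{i1} Every point of level $j$ has $Q_k$-mass at most $\Gamma\lambda_j$. Moreover,
\[
\abs{\ell_k(o)}\le\log\Gamma,\qquad\ell_k(x_j^c)\le\log\Gamma,\qquad\ell_k(y_{n,b}^c)+\log\Gamma\le6\log(1/w_n)\le6n .
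\]
\item\label{i2} $\Phi_n(k+1)\ge\Phi_n(k)-12\lambda_n\log(1/w_n)\,s_n(\xi_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i1}: By \eqref{eq:D0} and Fact~\ref{fact}\ref{f4}, $e^{-L-2}\le Q_k(o)\le6$. A point $x$ of level $j$ has mass at most $6\lambda_j$ at time $0$, and also after any step in which its block is not residual. In the other steps the ratio $Q_k(x)/Q_k(o)$ does not change. So this ratio never exceeds $6e^{L+2}\lambda_j$, and $Q_k(x)\le\Gamma\lambda_j$. The remaining bounds follow, since $a_ns_{n,b}\ge w_n^5/256$.

\ref{i2}: The coefficients of $\ell_k$ in $\Phi_n$ sum to zero on each $A_j$, on each $B_j^c$, and on $X$. Hence steps with $\xi_k\in J_0\cup J_1\cup J_2$ leave $\Phi_n$ unchanged. In any other step, all points that occur in $\Phi_n$ are multiplied by $t=Q_{k+1}(o)/Q_k(o)\le\Gamma$, with one exception: if $\xi_k\in I_{n,b}$, the two points $y_{n,b}^c$ are reset to their $P$-mass. Without the exception $\Phi_n$ is unchanged. With it, $\Phi_n$ changes by
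\[
-\lambda_ns_{n,b}\sum_c\big(\ell_k(y_{n,b}^c)+\log t\big),
\]
and we apply \ref{i1}.
\end{proof}

The next lemma allows us to pass from $\Phi_n$ to $\Phi_{n+1}$ as soon as the mean residual falls below
\[
\tau_n=c_0\lambda_na_n^2 .
\]

\begin{lemma}\label{lm:hand}
If $n_0$ is large, $n\ge n_0$ and $\bar d_k<\tau_n$, then $\Phi_{n+1}(k)\ge\Phi_n(k)-4\cdot2^{-n/4}$.
\end{lemma}

\begin{proof}
Let $B$ be one of $A_n,B_{n+1}^1,B_{n+1}^2$. Then $P(B)\le4\lambda_n$ and $\psi(P(B),Q_k(B))\le10^{-4}\lambda_na_n^2$. By Fact~\ref{fact}\ref{f1} on a one-point space, $\abs{Q_k(B)-P(B)}\le\lambda_na_n/20$. On the other hand,
\[
P(A_n)-P(B_{n+1}^1)-P(B_{n+1}^2)=\lambda_n(\beta_n-\beta_{n+1}-a_{n+1}/2)\ge\lambda_na_n/2 .
\]
Since $x_{n+1}^c\in B_{n+1}^c$, we get
\[
Q_k(z_n)\ge Q_k(A_n)-Q_k(B_{n+1}^1)-Q_k(B_{n+1}^2)\ge\lambda_na_n/4,
\]
and so $\ell_k(z_n)\ge\log(a_n/8)\ge-n$.

Next, integrating $d_k$ over the sets $I_{n+1,b}$ and using Fact~\ref{fact}\ref{f4}, we find
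\[
\tau_n\ge2^{-(n+1)/2}\,\frac{a_{n+1}}2\,\lambda_{n+1}\sum_{b,c}s_{n+1,b}\big(-\ell_k(y_{n+1,b}^c)-1\big).
\]
As $\tau_n\le2^{-n}$ and $a_{n+1}\ge2^{-n/4}$, this gives
\begin{equation}\label{eq:y}
\lambda_{n+1}\sum_{b,c}s_{n+1,b}\,\ell_k(y_{n+1,b}^c)\ge-3\cdot2^{-n/4}-\lambda_n .
\end{equation}
The difference $\Phi_{n+1}(k)-\Phi_n(k)$ is the left-hand side of \eqref{eq:y} plus
\[
\lambda_n\ell_k(z_n)-\lambda_n\sum_{b,c}s_{n,b}\,\ell_k(y_{n,b}^c)-\lambda_{n+1}\sum_c\ell_k(x_{n+1}^c)+\lambda_n\ell_k(o).
\]
By Lemma~\ref{lm:inv}\ref{i1}, this expression is at least $-(13n+2\log\Gamma)2^{-n}$. The claim follows.
\end{proof}

\subsection{The failure theorem}

\begin{theorem}[Unreliable laws]\label{thm:fail}
Consider the control \CR\ or \CA, suppose that \eqref{eq:F} holds, and let $\varepsilon\in(0,1/10]$. There is an instance of Problem~\ref{P} with sampling law $\mu$, with $X$ countable and $\log(dP/dQ_0)$ bounded, on which the following hold with probability at least $1-\varepsilon$.
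\begin{enumerate}[label={\rm(\roman*)}]
\item\label{t1} For every $k$, $\norm{Q_k-Q_0}\le\varepsilon$ and $\norm{Q_k-P_\star}\ge1/4$.
\item\label{t2} The sequence $(Q_k)$ is relatively compact in total variation. Every cluster point $R$ lies in $C$ and satisfies $\KL(R,Q_0)\ge\varepsilon^{-1}\KL(P_\star,Q_0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the instance constructed above.

\emph{Step 1: the total leak is small.} Put $k_{n_0-1}=0$. For $n\ge n_0$, let $k_n$ be the first time at which $\bar d_k<\tau_n$. These stopping times are nondecreasing, and they are almost surely finite by \eqref{eq:sum}. For $k<k_n$ we have
\[
\EE[s_n(\xi_k)\mid\xi_0,\dots,\xi_{k-1}]\le w_ne_k/\bar d_k\le w_ne_k/\tau_n .
\]
Under \CR\ this holds because $e_k=\bar d_k$. Under \CA\ the left-hand side is $\int s_nd_k\,d\mu/\bar d_k$, and we use the Cauchy--Schwarz inequality and \eqref{eq:eA}. Define
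\[
\Delta=\sum_{n\ge n_0}\ \sum_{k_{n-1}\le k<k_n}12\lambda_n\log(1/w_n)\,s_n(\xi_k).
\]
Since $\tau_n=c_0K^2\lambda_nw_n\log(1/w_n)$, it follows from \eqref{eq:sum} and \eqref{eq:D0} that
\[
\EE\Delta\le\frac{12}{c_0K^2}\,\EE\sum_ke_k\le\frac{24L}{c_0K^2}\le\frac{\varepsilon\delta}2 .
\]
So with probability at least $1-\varepsilon$ we have $\Delta\le\delta/2$ and $\bar d_k\to0$. We work on this event.

\emph{Step 2: the iterates stay near $P$.} Initially $\Phi_{n_0}(0)\ge L-2\lambda_{n_0}$. Apply Lemma~\ref{lm:inv}\ref{i2} between the times $k_n$, and Lemma~\ref{lm:hand} at those times. For large $n_0$ this gives
\[
\Phi_n(k)\ge L-\delta\qquad(n\ge n_0,\ k_{n-1}\le k\le k_n).
\]
By Lemma~\ref{lm:inv}\ref{i1}, the terms of $\Phi_n$ that do not involve the $z_j$ add up to at most $(12n+4\log\Gamma)\lambda_n$. Hence, for the same $n$ and $k$,
\begin{equation}\label{eq:tail}
\sum_{j\ge n}\psi\big(P(z_j),Q_k(z_j)\big)\ge\sum_{j\ge n}\lambda_j\big(-\ell_k(z_j)-1\big)\ge L-2\delta .
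\end{equation}
For fixed $k$, the left-hand side tends to zero as $n\to\infty$. Thus $k_n\to\infty$, and every $k$ satisfies \eqref{eq:tail} for some $n\ge n_0$.

Now $\KL(P,Q_k)\le L+\delta$, so the points that do not appear in \eqref{eq:tail} contribute at most $3\delta$ to it. The points that do appear have total $(P+Q_k)$-mass at most $2(2+\Gamma)\lambda_{n_0}\le\delta$. Therefore $H^2(P,Q_k)\le4\delta$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:near}
(\forall k\in\N)\qquad\norm{Q_k-P}\le10\sqrt\delta=5\varepsilon/2 .
\end{equation}

\emph{Step 3: the projection is far from $P$.} Let $r$ be the signed measure with $r(z_n)=-\lambda_n$ and $r(x_n^c)=\lambda_n$, which vanishes elsewhere. Then $\norm r=4$. A feasible measure agrees with $P$ at every $y_{n,b}^c$. The blocks $B_n^c$ and $A_n$, together with the total mass, then force it to differ from $P$ by a multiple of $r$. Conversely, $r$ vanishes on every block. Taking nonnegativity into account,
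\[
C=\{P+tr\mid-1\le t\le1\}.
\]
For these $t$,
\[
\KL(P+tr,Q_0)=(\beta_{n_0}-t)L+\KL(P+tr,P)-\ell_0(o),
\]
where $0\le\KL(P+tr,P)\le\sum_xr(x)^2/P(x)\le4$ and $0\le\ell_0(o)\le1$. The choice $t=1$ shows that $\KL(P_\star,Q_0)\le5$. If $t\le1/2$, the value is at least $L/2-1\ge5/\varepsilon$. So $P_\star$ corresponds to some $t>1/2$, and $\norm{P_\star-P}\ge2$.

We now divide by the total mass, which lies in $[5,6]$. Then \eqref{eq:near} becomes $\norm{Q_k-P}\le\varepsilon/2$, while $\norm{P_\star-P}\ge1/3$. This proves \ref{t1}. Relative compactness follows from Lemma~\ref{lm:inv}\ref{i1}. The cluster points are feasible because $\bar d_k\to0$, and by \eqref{eq:near} they have $\abs t\le1/2$. Finally $P_\star\ne Q_0$ by \ref{t1}. This proves \ref{t2}.
\end{proof}

\begin{remark}
Under \CR\ the failure can be made almost sure. Take the disjoint union of the instances with $\varepsilon=1/l$, $l\ge10$, with weights proportional to $2^{-l}$, keeping the blocks of different copies separate. Its relative entropy is finite. Both the algorithm and the projection onto $C$ act on each copy separately. So $\inf_k\norm{Q_k-P_\star}>0$ with probability at least $1-1/l$ for every $l$.
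\end{remark}

\begin{corollary}[The threshold]\label{cor:thr}
Let $\gamma_\star=1/2$ for \CR\ and $\gamma_\star=1/4$ for \CA.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{c1} A finitely supported law is reliable. A law with a nonatomic part is not.
\item\label{c2} Let $\mu$ be purely atomic with infinitely many atoms. If $0<\gamma<\gamma_\star$ and $\mu_{m+1}\ge\exp(-\mu_m^{-\gamma})$ for large $m$, then $\mu$ is not reliable. This covers geometric, Poisson and power laws.
\item\label{c3} Let $\mu$ be purely atomic with $\mu_{m+1}=\exp(-\mu_m^{-\gamma})$ for large $m$, where $\gamma>0$. Then $\mu$ is reliable if and only if $\gamma\ge\gamma_\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c1}: The sequence $(N_n)$ is bounded in the first case and eventually infinite in the second.

\ref{c2}: For $m=m(n)$ we have $\mu_{m+1}\le2^{-n}$, so $1/\mu_m\ge(n\log2)^{1/\gamma}$ for large $n$. Thus $N_n^{1/2}\ge(n\log2)^{\gamma_\star/\gamma}$, and \eqref{eq:F} holds.

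\ref{c3}: By \ref{c2}, it remains to treat $\gamma\ge\gamma_\star$. For large $m$ we have $\sum_{i>m}\mu_i\le2\mu_{m+1}$ and $\sum_{i\le m}1/\mu_i\le2/\mu_m$. So every $n\le\mu_m^{-\gamma}$ satisfies $m(n)\le m$, and hence $N_n^{-1/2}\ge\mu_m^{\gamma_\star}/2$. The sums of $N_n^{-1/2}$ over $\mu_m^{-\gamma}/2\le n\le\mu_m^{-\gamma}$ therefore do not tend to zero, and Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Capped multipliers and arbitrary sampling laws}\label{sec:cap}

Under \CR, unbounded multipliers are the only obstruction to convergence.

\begin{theorem}[Capped random scheme]\label{thm:cap}
Consider any instance of Problem~\ref{P}, with any law $\mu$ and the control \CR. Fix $M>1$ and define
\begin{equation}\label{eq:cap}
Q_{k+1}=e^{h_k^{\xi_k}}Q_k,\qquad h_k^i=\log\min\Big\{M,\frac{dP^i}{dQ_k^i}\Big\}\circ T_i .
\end{equation}
Then $\KL(P_\star,Q_k)\to0$ almost surely.
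\end{theorem}

\begin{proof}
The measures $Q_k$ have mass at most one. Below, $c$ denotes constants that depend only on $M$.

\emph{Step 1: the decrease in one step.} By \eqref{eq:pyth}, we have $D_C(Q_k)=\KL(P_\star,Q_k)$, and the choice of the index $i$ decreases this quantity by
\[
g_k(i)=P(h_k^i)-Q_k(e^{h_k^i}-1).
\]
In terms of densities $p,q$ of $P^i,Q_k^i$, the integrand of $g_k(i)$ equals $\psi(p,q)$ where $p\le Mq$. Where $p>Mq$, it is at least $(\log M-1+1/M)p$, a positive multiple of $p$. Put $u_k^i=\max\{h_k^i,-1\}$. Then $\abs{u_k^i}\le c$, and Fact~\ref{fact}\ref{f4} gives
\begin{equation}\label{eq:capest}
H^2(P^i,Q_k^i)+P\big((u_k^i)^2\big)+P(u_k^i-h_k^i)\le c\,g_k(i).
\end{equation}
In this proof write $g_k=g_k(\xi_k)$ and $e_k=\int g_k(i)\,\mu(di)$. As before, $\sum_kg_k\le D_0$ and $\EE\sum_ke_k\le D_0$. Below, unless stated otherwise, sums over $j$ range over $n\le j<k$. Since $\sum_jP(h_j^{\xi_j})=\sum_jg_j+Q_k(X)-Q_n(X)$, we obtain from \eqref{eq:capest}
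\begin{equation}\label{eq:KLkn}
\KL(Q_k,Q_n)\le(Q_k-P)\Big(\sum_ju_j^{\xi_j}\Big)+c\sum_jg_j .
\end{equation}

\emph{Step 2: the drift.} Define the following functions on $X$:
\[
\bar u_j=\int u_j^i\,\mu(di),\qquad W_{n,k}=\sum_j\big(u_j^{\xi_j}-\bar u_j\big),\qquad V_{n,k}=\sum_j\int(u_j^i)^2\,\mu(di).
\]
Call $k$ a \emph{record time} if $e_k\le e_j$ for all $j<k$. Almost surely there are infinitely many. Indeed $e_k\to0$, and if some $e_k$ vanishes then $Q_k\in C$ and all later ones vanish too. At a record time, Fact~\ref{fact}\ref{f1}, \eqref{eq:capest} and the Cauchy--Schwarz inequality in $L^2(\mu)$ give
\begin{equation}\label{eq:drift}
\abs{(Q_k-P)(\bar u_j)}\le c(\sqrt{e_ke_j}+e_k)\le2c\,e_j\qquad(j<k).
\end{equation}
In the same way, Fact~\ref{fact}\ref{f2} gives
\begin{equation}\label{eq:V}
Q_k(V_{n,k})\le c\sum_je_j .
\end{equation}

\emph{Step 3: the fluctuation.} By \eqref{eq:capest}, the martingale $(P(W_{0,k}))_k$ is bounded in $L^2$. Hence $\sup_{k\ge n}\abs{P(W_{n,k})}\to0$ almost surely.

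To estimate $Q_k(W_{n,k})$, fix $\lambda>1$. The $u_j^i$ are uniformly bounded, so there is a constant $c_\lambda$ such that, pointwise on $X$,
\[
\int e^{\lambda(u_j^i-\bar u_j)}\mu(di)\le\exp\Big(c_\lambda\int(u_j^i)^2\mu(di)\Big).
\]
By Tonelli's theorem, $Z_{n,k}=Q_n(\exp(\lambda W_{n,k}-c_\lambda V_{n,k}))$ is then a nonnegative supermartingale in $k\ge n$. It converges almost surely to a limit $Z_n$ with $\EE Z_n\le1$. Fact~\ref{fact}\ref{f3} yields
\begin{equation}\label{eq:W}
\lambda Q_k(W_{n,k})\le\KL(Q_k,Q_n)+Z_{n,k}+c_\lambda Q_k(V_{n,k}).
\end{equation}

\emph{Step 4: conclusion.} Insert \eqref{eq:drift}--\eqref{eq:W} into \eqref{eq:KLkn}, whose two sides are finite. At every record time $k>n$ we get
\[
(\lambda-1)\KL(Q_k,Q_n)\le Z_{n,k}+\rho_n,
\]
where $\rho_n$ is a constant, depending on $\lambda$ and $M$, times $\sum_{j\ge n}(g_j+e_j)+\sup_{l\ge n}\abs{P(W_{n,l})}$. Thus $\rho_n\to0$ almost surely. By \eqref{eq:capest}, Lemma~\ref{lm:close} applies along the record times and gives $(\lambda-1)D_C(Q_n)\le Z_n+\rho_n$. By Fatou's lemma,
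\[
\EE\big[\lim_nD_C(Q_n)\big]\le1/(\lambda-1).
\]
Since $\lambda>1$ is arbitrary, the limit is zero almost surely.
\end{proof}

\begin{corollary}\label{cor:bdd}
Under \CR, and for any $\mu$, Algorithm~\ref{algo} satisfies $\KL(P_\star,Q_k)\to0$ almost surely on the event that the functions $h_k$ are uniformly bounded above. In particular it converges almost surely if, for some $p_0>0$, every $P^i$ is carried by points of mass at least $p_0$.
\end{corollary}

\begin{proof}
Run \eqref{eq:cap} with the same control sequence for each integer $M\ge2$. On the stated event, one of these runs coincides with Algorithm~\ref{algo}. In the special case, Fact~\ref{fact}\ref{f4} gives $h_k\le1+D_0/p_0$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Multimarginal regularized optimal transport}

Let $\rho_1,\dots,\rho_m$ be probability measures on standard Borel spaces, and let the $T_i$ be the coordinate maps of the product. Let $Q_0$ be proportional to $e^{-c/\eta}\rho_1\otimes\dots\otimes\rho_m$, where $\eta>0$ and $c$ is a measurable cost for which this measure is finite and nonzero. Suppose that some coupling has finite divergence from $Q_0$. By Corollary~\ref{cor:thr}\ref{c1}, the random and the adaptive random Sinkhorn algorithms, with any positive weights, converge almost surely to the optimal coupling, in relative entropy and in total variation. The cost may be unbounded, discontinuous, or equal to $+\infty$ on part of the space.

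\subsection{Projection pursuit with random directions}

Projection pursuit density approximation \cite{FSS,Hub} approximates a law $P$ on $\R^d$ by fitting one-dimensional marginals in succession. Take $T_\theta(x)=\langle\theta,x\rangle$, and let $\mu$ be uniform on the sphere. Continuity of characteristic functions gives $C=\{P\}$. By Theorem~\ref{thm:cap}, independent uniform directions and capped multipliers yield $\KL(P,Q_k)\to0$ almost surely, whenever $\KL(P,Q_0)<\infty$. No search over directions is needed.

\section{Conclusion and future work}

For Kullback--Leibler projections onto marginal constraints, we have determined, up to a logarithmic factor in the criterion, which sampling laws guarantee convergence to the projection. Three questions remain. The first is whether the gap between Theorems~\ref{thm:conv} and~\ref{thm:fail} can be closed. The second is whether the iterates in Theorem~\ref{thm:fail} have a single cluster point. The third concerns specific families of constraints. Our counterexample uses partitions built from $\mu$, so it does not decide whether the cap can be removed for uniformly random directions in $\R^d$.

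\end{document}
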